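\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\Hb}{\overline{\mathbf{H}}}
\newcommand{\Hx}{\mathbf{H}_{\mathrm{exact}}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
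\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\numin}{\nu_{\min}}

\title{A Short Convergence Proof for Neighbor-Sampling Based\\ Momentum Methods in Graph Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) are often trained with sampled neighborhoods, which makes the stochastic gradients biased. Noel, Mancino-Ball and Xu derived the convergence rates of Adam-type methods with a control variate from one key inequality. Their proof uses seven lemmas and imports a bound on the bias. In this paper, we give a short proof of a sharper inequality. Averaging the stepsizes backward in time removes the momentum exactly, after which one descent inequality and one algebraic identity suffice. We also prove the required bias estimate from scratch, for smooth networks with bounded weights. An example shows that some hypothesis of this kind, which the original statement omits, is necessary.
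\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{KW} computes the representation of a node from those of its neighbors, layer by layer. On a large graph this recursion is expensive, so training methods usually sample a few neighbors per node \cite{HYL}. The control variate estimator (CVE) of Chen, Zhu and Song \cite{CZS} reduces the resulting error by storing old representations. Its gradients remain biased, however, and the standard theory of Adam-type methods \cite{CLSH} does not cover them.

Noel, Mancino-Ball and Xu \cite{NMX} extended that theory to the CVE. Their main result, \cite[Theorem~1]{NMX}, bounds a weighted sum of squared gradients in terms of the variation of the effective stepsizes. It yields the rate $O(1/\sqrt T)$ for AMSGrad, Heavy-Ball SGD and AdaGrad. The proof follows an extrapolated sequence whose increments contain a momentum error. This leads to four sums that are estimated separately, one of them through a bias bound taken from \cite{CZS}.

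\subsection{Contributions}

We prove the key inequality of \cite{NMX} with one of its terms removed and one of its constants reduced. The proof follows a sequence whose increments contain no momentum at all. Such a sequence was used by Wang et al.\ \cite{WMWLL} for deterministic learning rate schedules. With adaptive stepsizes it depends on future samples. Our observation is that this does no harm: the descent inequality holds along every sample path, and returning to the true stepsizes costs only a multiple of their variation, which is already in the desired bound.

Given the bias bound used in \cite{NMX}, the proof needs just one elementary lemma. To avoid relying on that bound, we also analyze the CVE directly, in a second lemma. It covers minibatches drawn with replacement and inexact initial histories, both of which occur in the algorithm of \cite{NMX}. It requires a smooth network and bounded weights. These conditions are not listed in \cite{NMX}, but we show that the three assumptions listed there do not by themselves imply the inequality with a universal constant.

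\subsection{Notation}

We keep the notation of \cite{NMX} and regard the collection of weight matrices as a vector in $\RR^d$. The product $\odot$, quotients, squares and square roots act entrywise. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. We write $\EE_t$ for the expectation conditional on everything that precedes the sampling in iteration $t$.

\subsection{Outline}

Section~\ref{sec:gcn} recalls the problem and the algorithm, and Section~\ref{sec:related} discusses earlier proofs. Section~\ref{sec:conv} states the key inequality and deduces the rates. Section~\ref{sec:concl} concludes. The proof of the key inequality is in Appendix~\ref{app:proof}, and the example is in Appendix~\ref{app:example}.

\section{Formulation of GCN Training and the Algorithm}\label{sec:gcn}

Consider a finite undirected graph with feature matrix $\vX$ and a set $\cV_\cL$ of nodes with labels $\vy_v$. Let $\cN_v$ consist of $v$ and its neighbors. The normalized adjacency matrix has entries $\vP[v,u]=(|\cN_v||\cN_u|)^{-1/2}$ for $u\in\cN_v$, and zeros elsewhere. A $K$-layer GCN with weights $\vW=\{\vW^{(0)},\dots,\vW^{(K-1)}\}$ computes
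\[
\Hx^{(0)}=\vX,\qquad \Hx^{(k+1)}=\sigma\big(\vP\Hx^{(k)}\vW^{(k)}\big),\quad 0\le k<K,
\]
where $\sigma$ denotes the activation or, in the last layer, the readout. The training problem is
\[
F^*=\min_{\vW}F(\vW),\qquad F(\vW)=\frac1{|\cV_\cL|}\sum_{v\in\cV_\cL}f\big(\vy_v,\Hx^{(K)}[v,:]\big).
\]

\subsection{Neighbor Sampling and Receptive Fields}

A sample $\xi$ consists of a minibatch of fixed size, drawn uniformly with replacement from $\cV_\cL$, and of uniformly random subsets $\widehat\cN_v^{(k)}\subseteq\cN_v$ of prescribed positive sizes. All these draws are independent. Put
\[
\Ph^{(k)}[v,u]=\frac{|\cN_v|}{|\widehat\cN_v^{(k)}|}\,\vP[v,u]\quad\text{for }u\in\widehat\cN_v^{(k)},
\]
with zeros elsewhere, so that $\EE\Ph^{(k)}=\vP$. The receptive field $\vr^{(K)}$ is the minibatch, and $\vr^{(k)}$ is the union of $\vr^{(k+1)}$ and the sets $\widehat\cN_v^{(k)}$ with $v\in\vr^{(k+1)}$.

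\subsection{Control Variate Estimator}

The CVE stores histories $\Hb^{(0)},\dots,\Hb^{(K-1)}$. Starting from $\vH^{(0)}=\Hb^{(0)}=\vX$, it computes
\begin{equation}\label{eq:cve}
\vZ^{(k+1)}=\Big(\Ph^{(k)}\big(\vH^{(k)}-\Hb^{(k)}\big)+\vP\Hb^{(k)}\Big)\vW^{(k)},\qquad \vH^{(k+1)}=\sigma\big(\vZ^{(k+1)}\big).
\end{equation}
Only the rows in the receptive fields need to be evaluated. The CVE gradient is the minibatch average of $\nabla_{\vW}f(\vy_v,\vH^{(K)}[v,:])$, computed with the histories held fixed.

\subsection{Adam-type Methods with CVE}

Algorithm~\ref{alg} is the method of \cite{NMX}. We allow the initial histories for $k\ge1$ to be any fixed continuous functions of $\vW_1$, which includes the choice $\Hb^{(k)}=\vP\Hb^{(k-1)}\vW_1^{(k-1)}$ made there. We also run iteration $T$, which defines $\vV_T$ and does not affect the output.

\begin{algorithm}[h]
\caption{Adam-type method with CVE \cite{NMX}}\label{alg}
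\begin{algorithmic}[1]
\State Choose $\alpha>0$, $\beta_1\in[0,1)$ and $\vW_1$. Initialize the histories and set $\vM_0=\mathbf 0$.
\For{$t=1,\dots,T$}
\State Draw a fresh sample $\xi_t$. Compute the features $\vH_t^{(k)}$ and the CVE gradient $\vG_t$ at $\vW_t$.
\State $\vM_t=\beta_1\vM_{t-1}+(1-\beta_1)\vG_t$, \quad $\vV_t=h_t(\vG_1,\dots,\vG_t)$.
\State $\vW_{t+1}=\vW_t-\alpha\vM_t/\sqrt{\vV_t}$.
\State For each $k<K$, overwrite the rows $\vr^{(k)}$ of $\Hb^{(k)}$ with those of $\vH_t^{(k)}$.
\EndFor
\State Output $\vW_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\section{Related Works}\label{sec:related}

The analysis in \cite{NMX} adapts that of Chen, Liu, Sun and Hong \cite{CLSH}. Both use the sequence $\vW_t+\frac{\beta_1}{1-\beta_1}(\vW_t-\vW_{t-1})$, familiar from the heavy-ball method \cite{GFJ}. It cancels the momentum only when the effective stepsize is constant. We retain one step from these proofs, namely the replacement of $\vV_t$ by $\vV_{t-1}$ before taking a conditional expectation.

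Simpler arguments are known for particular optimizers with unbiased gradients. Alacaoglu et al.\ \cite{AMMC} treat AMSGrad by summation by parts, without an auxiliary sequence. This leaves a sum of differences and a boundary term to estimate, and their bound has an extra constant next to the initial gap $F(\vW_1)-F^*$. D\'efossez et al.\ \cite{DBBU} treat Adam and AdaGrad by expanding the momentum and recentering every past gradient. Our proof needs neither kind of estimate. Its change of variables is the coupling by which Wang et al.\ \cite{WMWLL} compare SGD with and without momentum, applied here to random, coordinatewise stepsizes.

For the CVE, the principle that accurate histories give nearly unbiased gradients is due to \cite{CZS}. That analysis imposes Lipschitz conditions on the activation and the loss gradient, and it assumes that every node is refreshed in every epoch. Sampling with replacement gives no such guarantee. We use a layerwise contraction in expectation instead, in the spirit of the analysis of subgraph sampling by Shi, Liang and Wang \cite{SLW}. Smoothness and boundedness conditions on the network also appear in \cite{SLW,CRM}.

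\section{Convergence Results}\label{sec:conv}

\subsection{Assumptions}

The first three assumptions are those of \cite{NMX}.

\begin{assumption}\label{as:smooth}
The gradient $\nabla F$ exists and is $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:low}
Every entry of every $\vV_t$ is at least $\numin^2$, where $\numin>0$.
\end{assumption}

\begin{assumption}\label{as:bound}
In every iteration, both $\nabla F(\vW_t)$ and $\vG_t$ are bounded by $H_F$, $H_\infty$ and $H_1$ in the norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$, respectively.
\end{assumption}

The proof in \cite{NMX} has one more input, the bias bound in its Lemma~6, which is drawn from \cite{CZS}. We prove the theorem both from that bound and from explicit conditions on the network.

\begin{assumption}\label{as:bias}
At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\|\EE_t\vG_t-\nabla F(\vW_t)\|_\infty\le C\alpha H_\infty/\numin$ for all $t$.
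\item[(b)] The maps $\sigma$ and $f(\vy_v,\cdot)$ have locally Lipschitz derivatives, the latter on an open set containing the range of the readout. The weights $\vW_1,\dots,\vW_T$ lie in a compact set $\cW$ that does not depend on $T$ or $\alpha$.
\end{enumerate}
\end{assumption}

In case (a), $\vG_t$ may be any stochastic gradient, as in \cite{NMX}. In case (b), nothing is assumed about the bias.

\subsection{A General Case}

\begin{theorem}[Key inequality]\label{thm:main}
Let $\kappa=\beta_1/(1-\beta_1)$. Under Assumptions~\ref{as:smooth}--\ref{as:bias}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\EE\sum_{t=1}^T\alpha\Big\langle\nabla F(\vW_t),\frac{\nabla F(\vW_t)}{\sqrt{\vV_t}}\Big\rangle
\le{}& C_1\,\EE\sum_{t=2}^T\Big\|\frac{\alpha}{\sqrt{\vV_t}}-\frac{\alpha}{\sqrt{\vV_{t-1}}}\Big\|_1\\
&+C_3'\alpha^2T+C_4\alpha+\EE[F(\vW_1)-F^*],
\end{aligned}
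\end{equation}
where
\[
C_1=(\kappa+2)H_\infty^2,\qquad
C_3'=\frac{\rho(\kappa+\frac12)H_F^2+CH_1H_\infty}{\numin^2},\qquad
C_4=\frac{H_1H_\infty}{\numin}.
\]
In case (a), $C$ is the constant in the bias bound. In case (b), $C$ is given by \eqref{eq:C} and does not depend on $T$, $\alpha$, $\beta_1$, $\numin$ or the functions $h_t$.
\end{theorem}

This implies the inequality of \cite[Theorem~1]{NMX}. The constants $C_1$ and $C_4$ are the same. The constant $C_3$ there has $\rho+\frac12(\rho^2\kappa^2+1)$ in place of $\rho(\kappa+\frac12)$, so $C_3\ge C_3'$. The bound there also contains the nonnegative term $C_2\,\EE\sum_{t=2}^T\|\alpha/\sqrt{\vV_t}-\alpha/\sqrt{\vV_{t-1}}\|^2$, which we do not need.

\begin{remark}
Assumption~\ref{as:bias} cannot simply be deleted. Appendix~\ref{app:example} gives one smooth network and a family of runs that satisfy Assumptions~\ref{as:smooth}--\ref{as:bound} with fixed constants. For these runs, neither \eqref{eq:main} nor its counterpart in \cite{NMX} holds with $C$ independent of the size of the weights.
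\end{remark}

\begin{remark}
Condition (b) excludes ReLU, but no case of the theorem is lost by this. For a ReLU network with $K\ge2$, the loss is invariant under $(\vW^{(0)},\vW^{(1)})\mapsto(\lambda\vW^{(0)},\vW^{(1)}/\lambda)$ for all $\lambda>0$. Assumption~\ref{as:smooth} then makes $\nabla_{\vW^{(0)}}F$ a $\lambda^2\rho$-Lipschitz function of $\vW^{(0)}$ for every $\lambda$. So $F$ is affine in $\vW^{(0)}$ and, being bounded below, independent of it. Setting $\vW^{(0)}=\mathbf 0$ shows that $F$ is constant, and \eqref{eq:main} is trivial.
\end{remark}

\subsection{Several Specific Optimizers}

The rates in \cite[Theorems~2--4]{NMX} follow as they do there. Table~\ref{tab} lists the optimizers. For AMSGrad, $\beta_2\in(0,1)$ and the entries of $\vV_0$ and $\widehat\vV_0$ lie in $[0,H_\infty^2]$.

\begin{table}[h]
\centering
\caption{Optimizers and the constants in Theorem~\ref{thm:rates}.}\label{tab}
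\smallskip
\begin{tabular}{llll}
\toprule
Optimizer & $\vV_t$ & $\nu_{\max}$ & $\Lambda$\\
\midrule
SGD, Heavy-Ball SGD & $\mathbf 1$ & $1$ & $0$\\[1mm]
AMSGrad & $\max(\vV_{t-1},\widehat\vV_t)$, where & $H_\infty$ & $d/\numin$\\
 & $\widehat\vV_t=\beta_2\widehat\vV_{t-1}+(1-\beta_2)\vG_t^2$ & &\\[1mm]
AdaGrad & $\frac1t\sum_{i=1}^t\vG_i^2$ & $H_\infty$ & $dH_\infty^2\log T/(2\numin^3)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:bias} hold and let $\alpha=\eta/\sqrt T$ with $\eta>0$. Each optimizer in Table~\ref{tab} satisfies
\[
\EE\|\nabla F(\vW_\tau)\|^2\le\frac{\nu_{\max}(C_1\Lambda+C_4)}{T}+\frac{\nu_{\max}}{\sqrt T}\Big(C_3'\eta+\frac{\EE[F(\vW_1)-F^*]}{\eta}\Big).
\]
\end{theorem}

\begin{proof}
The entries of $\vV_t$ are at most $\nu_{\max}^2$, so the left side of \eqref{eq:main} is at least $\alpha T\,\EE\|\nabla F(\vW_\tau)\|^2/\nu_{\max}$. It remains to bound the sum on the right by $\alpha\Lambda$. For $\vV_t=\mathbf 1$ it vanishes, and for AMSGrad it telescopes. For AdaGrad, the entries of $\vV_t-\vV_{t-1}=(\vG_t^2-\vV_{t-1})/t$ are at most $H_\infty^2/t$ in absolute value, and $x\mapsto x^{-1/2}$ is $1/(2\numin^3)$-Lipschitz on $[\numin^2,\infty)$.
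\end{proof}

\section{Conclusion}\label{sec:concl}

We have given a short, self-contained proof of the key inequality for Adam-type methods with the CVE. Momentum enters only through an averaging of the stepsizes, and neighbor sampling enters only through one triangular recursion. The dependence of $C$ on the size of the weights is unavoidable. We do not know whether, in case (b), a bound on $\vW_1$ alone would suffice.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write
\[
a=\frac{\alpha}{\numin},\qquad \vA_t=\frac{\alpha}{\sqrt{\vV_t}},\qquad \Gamma=\sum_{t=2}^T\|\vA_t-\vA_{t-1}\|_1,\qquad \vg_t=\nabla F(\vW_t),\qquad \vd_t=\vg_t-\vG_t.
\]
The entries of $\vA_t$ lie in $(0,a]$. Since $\vM_t$ is a convex combination of $\mathbf 0,\vG_1,\dots,\vG_t$, it obeys the bounds in Assumption~\ref{as:bound}. Define averaged stepsizes, backward in time, and shifted iterates by
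\[
\vB_{T+1}=\vA_T,\qquad \vB_t=(1-\beta_1)\vA_t+\beta_1\vB_{t+1},\qquad \vY_t=\vW_t-\kappa\,\vB_t\odot\vM_{t-1}.
\]
The entries of $\vB_t$ also lie in $(0,a]$, and $\vY_1=\vW_1$.

\begin{lemma}\label{lem:momentum}
We have $\vY_{t+1}=\vY_t-\vB_t\odot\vG_t$ for $1\le t\le T$, and $\sum_{t=1}^T\|\vB_t-\vA_t\|_1\le\kappa\Gamma$.
\end{lemma}

\begin{proof}
Since $\vA_t+\kappa\vB_{t+1}=\vB_t/(1-\beta_1)$,
\[
\vY_t-\vY_{t+1}=(\vA_t+\kappa\vB_{t+1})\odot\vM_t-\kappa\vB_t\odot\vM_{t-1}
=\vB_t\odot\frac{\vM_t-\beta_1\vM_{t-1}}{1-\beta_1}=\vB_t\odot\vG_t.
\]
Next, $\vB_T=\vA_T$, and $\vB_t-\vA_t=\beta_1(\vB_{t+1}-\vA_{t+1})+\beta_1(\vA_{t+1}-\vA_t)$ for $t<T$. So the sum $N$ in the statement satisfies $N\le\beta_1N+\beta_1\Gamma$.
\end{proof}

The second lemma is needed only in case (b). Let $\Hb_t^{(k)}$ be the history at the start of iteration $t$. Let $\varepsilon$ be the maximum of the initial error $\|\Hb_1^{(k)}-\Hx^{(k)}(\vW_1)\|_1$ over $k<K$ and $\vW_1\in\cW$.

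\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{as:low}, \ref{as:bound} and \ref{as:bias}(b),
\[
\sum_{t=1}^T\EE\|\EE_t\vd_t\|\le c\,(\varepsilon+aH_\infty T),
\]
where $c$ depends only on the training problem, the sampling and initialization rules, and $\cW$.
\end{lemma}

\begin{proof}
At layer $k$, keep only the rows of nodes within distance $K-k$ of $\cV_\cL$. The other rows affect neither these nor the loss. Each kept row belongs to $\vr^{(k)}$ with positive probability; let $p$ be the least of these probabilities. Put $e_t^k=\|\Hb_t^{(k)}-\Hx^{(k)}(\vW_t)\|_1$.

First consider exact histories. If $\Hb^{(j)}=\Hx^{(j)}(\vW)$ for all $j<k$, induction in \eqref{eq:cve} gives $\vH^{(k)}=\Hx^{(k)}(\vW)$ for every sample. If all histories are exact, the differentials with respect to $\vW$ therefore satisfy
\[
\dd\vH^{(k+1)}=\sigma'\big(\vZ^{(k+1)}\big)\Big[\Ph^{(k)}\,\dd\vH^{(k)}\,\vW^{(k)}+\vP\Hx^{(k)}\,\dd\vW^{(k)}\Big],\qquad \dd\vH^{(0)}=\mathbf 0.
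\]
Here $\vZ^{(k+1)}$ is not random, while $\Ph^{(k)}$ has mean $\vP$ and is independent of $\dd\vH^{(k)}$. By induction, $\EE\,\dd\vH^{(k)}=\dd\Hx^{(k)}$. The minibatch is uniform and independent of the $\Ph^{(k)}$, so with exact histories the CVE gradient has mean $\nabla F(\vW)$.

Now compare the actual histories with the exact ones. They stay in a fixed compact set, by induction on $k$: each row of $\Hb_t^{(k)}$ is initial or was computed from weights in $\cW$ and histories of lower layers. For each of the finitely many values of $\xi$, the features and the CVE gradient are locally Lipschitz in the weights and histories, and hence Lipschitz on compact sets. So for some $L\ge1$,
\begin{equation}\label{eq:lip}
\|\vH_t^{(k)}-\Hx^{(k)}(\vW_t)\|_1\le L\sum_{j<k}e_t^j,\qquad \|\EE_t\vd_t\|\le L\sum_{j<K}e_t^j.
\end{equation}
We take $L$ to be also a Lipschitz constant of each $\Hx^{(k)}$ on $\cW$, from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

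In iteration $t<T$, each row keeps its old value with probability at most $1-p$, the new rows obey \eqref{eq:lip}, and $\|\vW_{t+1}-\vW_t\|_\infty\le aH_\infty$. Thus
\[
\EE_te_{t+1}^k\le(1-p)e_t^k+L\sum_{j<k}e_t^j+LaH_\infty.
\]
Let $S_k=\sum_{t=1}^T\EE e_t^k$ and $U_k=\varepsilon+aH_\infty T+\sum_{j<k}S_j$. Summing over $t$ and using $e_1^k\le\varepsilon$ gives $pS_k\le LU_k$, that is, $U_{k+1}\le(1+L/p)U_k$. By \eqref{eq:lip}, the sum in the lemma is at most $LU_K\le cU_0$, with $c=L(1+L/p)^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By conditioning, we may take $\vW_1$ to be deterministic. We have $\|\vY_{t+1}-\vY_t\|\le aH_F$ and $\|\nabla F(\vY_t)-\vg_t\|\le\rho\kappa aH_F$. The descent inequality for the step from $\vY_t$ to $\vY_{t+1}$ therefore gives, on every sample path,
\begin{equation}\label{eq:descent}
\langle\vg_t,\vB_t\odot\vG_t\rangle\le F(\vY_t)-F(\vY_{t+1})+\rho\big(\kappa+\tfrac12\big)H_F^2a^2.
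\end{equation}
Set $\vA_0=\frac a2\mathbf 1$, so that $\|\vA_1-\vA_0\|_\infty\le a/2$. Take the inner product of $\vg_t$ with the identity
\[
\vA_t\odot\vg_t=\vB_t\odot\vG_t+(\vA_t-\vB_t)\odot\vG_t+(\vA_t-\vA_{t-1})\odot\vd_t+\vA_{t-1}\odot\vd_t,
\]
and sum over $t$. The first term telescopes by \eqref{eq:descent}. The second contributes at most $\kappa H_\infty^2\Gamma$ by Lemma~\ref{lem:momentum}. Since $\|\vd_t\|_\infty\le2H_\infty$, the third contributes at most $aH_1H_\infty=C_4\alpha$ from $t=1$ and $2H_\infty^2\Gamma$ from $t\ge2$. In the fourth, $\vg_t$ and $\vA_{t-1}$ are known before iteration $t$. Taking expectations,
\begin{equation}\label{eq:sum}
\EE\sum_{t=1}^T\langle\vg_t,\vA_t\odot\vg_t\rangle\le F(\vW_1)-\EE F(\vY_{T+1})+\rho\big(\kappa+\tfrac12\big)H_F^2a^2T+C_1\EE\Gamma+C_4\alpha+R,
\end{equation}
where $R=\sum_{t=1}^T\EE\langle\vg_t,\vA_{t-1}\odot\EE_t\vd_t\rangle$.

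\emph{Case (a).} H\"older's inequality gives $R\le CH_1H_\infty a^2T$. Since $F(\vY_{T+1})\ge F^*$, this proves \eqref{eq:main}.

\emph{Case (b).} Here the final gap $F(\vY_{T+1})-F^*$ pays for the initial error in the histories. The points $\vW_1,\dots,\vW_T$ and $\vY_{T+1}$ are within distance $aH_FT$ of $\vW_1$. So the deterministic number $\gamma=\min\{H_1,\|\vg_1\|+\rho aH_FT\}$ satisfies
\[
\|\vg_t\|\le\gamma\le\|\nabla F(\vY_{T+1})\|+2\rho aH_FT.
\]
Put $r=ac\varepsilon$. Lemma~\ref{lem:bias} gives $R\le a\gamma c(\varepsilon+aH_\infty T)\le r\gamma+cH_1H_\infty a^2T$. At any point $\vY$, the descent inequality for a step of length $r$ against the gradient gives $r\|\nabla F(\vY)\|\le F(\vY)-F^*+\rho r^2/2$. Combining these bounds and using $T\ge1$, we obtain $R\le\EE F(\vY_{T+1})-F^*+CH_1H_\infty a^2T$, with
\begin{equation}\label{eq:C}
C=c+\frac{\rho c\varepsilon\,(c\varepsilon+4H_F)}{2H_1H_\infty}.
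\end{equation}
Substituting into \eqref{eq:sum} proves \eqref{eq:main}.
\end{proof}

\section{Assumptions~\ref{as:smooth}--\ref{as:bound} Alone Do Not Suffice}\label{app:example}

The following example is not used in the proof. Its activation is smooth, but varies faster and faster as the weights grow.

\paragraph{The network.}
Take a cycle on the nodes $1,2,3,4$ and two isolated nodes $5,6$. Let $\vX=(0,6,0,-6,1,1)^\top$, so that $\vP\vX=(0,2,0,-2,1,1)^\top$. Let $K=2$, $\vW^{(0)}=x\in\RR$ and $\vW^{(1)}=(y,z)$, with the identity as readout. Nodes $1,5,6$ are labeled, and their losses at an output $(o_1,o_2)$ are $\varphi(o_1)$, $o_2$ and $-o_2$. Here $\varphi\ge0$ is smooth, is supported in $[0.9,1.2]$, and equals $3(s-1)^2$ for $s\in[1,1.1]$.

Choose a smooth activation with $\sigma(s)+\sigma(-s)=2$ for all $s$, and with
\[
\sigma(x)=0,\quad\sigma'(x)=1,\quad\sigma(2x)=i,\quad\sigma'(2x)=0\qquad\text{at }x=6^m+i/m,
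\]
for all integers $m\ge1$ and $|i|\le m$. This is possible because the prescribed points are positive, distinct and have no accumulation point. Then $F=\varphi(y)/3$, so Assumption~\ref{as:smooth} holds and $F^*=0$.

\paragraph{The runs.}
For $m\ge12$, take $\beta_1=0$, $\vV_t=\mathbf 1$, $\alpha=1/m$ and $T=m$, with batch size one and one sampled neighbor. Start from $(x,y,z)=(6^m,1.1,1)$ and $\Hb^{(1)}=6^m\vP\vX$, and write $\bar h_u$ for the entries of $\Hb^{(1)}$. The following two cases show by induction that $x$ stays on the prescribed grid, $y\in[1,1.1]$, $z=1$, and all $\bar h_u$ are integers.
\begin{itemize}
\item If node $5$ or $6$ is drawn, then $\vG_t=(\pm1,0,0)$, and the histories on the cycle do not change.
\item If node $1$ is drawn with neighbor $u$, then $\vG_t=(0,S\varphi'(Sy),0)$, where
\[
S=\sigma\big((\vP\vX)_ux\big)-\bar h_u+\tfrac13(\bar h_4+\bar h_1+\bar h_2)\in\tfrac13\mathbb Z.
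\]
If $S\ne1$, the gradient vanishes. If $S=1$, then $y-1$ is multiplied by $1-6/m$.
\end{itemize}
In particular, Assumptions~\ref{as:low} and \ref{as:bound} hold with all constants equal to $1$.

\paragraph{Failure of the inequality.}
Let $q_t=\EE(y_t-1)^2$, which is nonincreasing. Let $I_t$ indicate that iteration $t$ draws node $1$ and has $S=1$. For $t\ge2$, fix the past before iteration $t-1$. Consider the two continuations that draw node $5$ or node $6$, respectively, and then node $1$ with neighbor $2$. Each has probability $1/27$ and has $y_t=y_{t-1}$. Their values of $S$ differ by $2$, so at least one has $I_t=0$. Hence
\[
\EE\big[(y_t-1)^2I_t\big]\le\frac{q_t}3-\frac{q_{t-1}}{27}\le\frac{8q_t}{27},
\qquad\text{and so}\qquad
q_{t+1}\ge q_t-\frac{12}m\cdot\frac{8q_t}{27}=\Big(1-\frac{32}{9m}\Big)q_t.
\]
Also $q_2\ge(1-12/m)q_1$, and $q_1=0.01$. The left side of \eqref{eq:main} equals $\frac4m\sum_{t=1}^mq_t$, so its lower limit as $m\to\infty$ is at least $\frac98(1-e^{-32/9})q_1>1.09\,q_1$. For any fixed $C$, the right side tends to $F(\vW_1)-F^*=q_1$. The same is true of the right side in \cite[Theorem~1]{NMX}. Both inequalities therefore fail for large $m$.

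\end{document}
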